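# Global Convergence of Guided Flow Matching for PDE Problems with Sparse Observations: Sharp Rates and the Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided flow matching reconstructs a PDE solution from a few sensors by repeatedly predicting a clean field, adding fresh noise, and taking a gradient step on a misfit loss. The guarantee of Zhang and Zhao (2026) for this sampler stops at a constant error floor, and its assumptions exclude flows that concentrate on solutions of the equation. We analyze the sampler for such flows.

When the solutions form a compact connected manifold, the sampler converges globally, even if the loss has spurious local minima on it. If the set of exact fits is connected, the expected loss after $N$ steps is $N^{-\min\{1/2,\,1/\mathcal D\}+o(1)}$, where $\mathcal D$ is the largest ratio of depth to height among the spurious minima. When the solution set is disconnected, the floor can be real: one distant outlier of arbitrarily small prior mass can capture the sampler with probability tending to one. Backpropagation through the predictor causes this failure. Without it, the sampler recovers an identifiable field from a quadratic loss under every finite prior, at the rate $\exp(-\Theta(\sqrt{\log N}))$.

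## 1. Introduction

Many problems in scientific computing ask for the coefficients and the solution of a partial differential equation (PDE), given only a few point measurements. A recent approach learns a generative model of coefficient–solution pairs and steers it toward the measurements at inference time (Huang et al., 2024). FM4PDE (Zhang and Zhao, 2026) does this with flow matching. Its best-performing sampler is stochastic, with a guidance strength proportional to the current noise level.

The basic question is whether this sampler solves the reconstruction problem, and how many steps it needs. Zhang and Zhao give the complexity $O(\varepsilon^{-2}\log(1/\varepsilon))$ for target losses $\varepsilon$ above a constant floor. They assume a Polyak–Łojasiewicz (PL) inequality and a velocity field whose Jacobian stays bounded up to the terminal time.

A flow with bounded Jacobian generates a distribution with a density, so it cannot concentrate on the solutions of the PDE. A flow that does concentrate there confines the sampler to a curved or discrete set. On that set, even a convex quadratic loss can have spurious local minima. This paper answers the question in that setting.

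### 1.1 Related Works

**Guided and Plug-and-Play Samplers.** Differentiating the loss through the predictor goes back to Chung et al. (2023). PnP-Flow (Martin et al., 2025) also uses fresh noise but omits the Jacobian. Its convergence result assumes bounded iterates and summable noise levels, and does not identify the limit. Hyvärinen (2024) relates noising and denoising to Langevin dynamics.

Kharitenko et al. (2025) show that the denoiser of a manifold prior approximates the projection onto the manifold, and obtain approximate stationary points of a loss on it. Park et al. (2026) and Hurault (2026) prove stationarity for plug-and-play methods with decreasing noise. Our results concern global minimizers and include matching lower bounds. Burns and Fridovich-Keil (2026) and Porteous et al. (2026) study failures and biases of diffusion posterior sampling, which uses different dynamics.

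**Simulated Annealing.** Global convergence under logarithmic cooling is classical (Hajek, 1988; Gelfand and Mitter, 1991). The constant $\mathcal D$ is the difficulty of Catoni (1992), who showed that $1/\mathcal D$ is the best finite-horizon exponent for annealing on a finite set. We borrow the reduction to transitions between critical sets from Freidlin and Wentzell (2012), and the use of traces from Beltrán and Landim (2010). Our sampler is not reversible, has a singular drift, and does not cool logarithmically, so we prove the required estimates directly.

### 1.2 Contributions

Write $V_N$ for the expected loss after $N$ steps.

(i) **Global convergence and its exact cost.** On a compact connected solution manifold, the FM4PDE sampler has no floor and needs no global PL condition. If the set of exact fits is connected, for instance a single field, it needs
$$N=\varepsilon^{-\max\{2,\mathcal D\}+o(1)}$$
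steps to reach $V_N\le\varepsilon$. More generally, guidance of strength $(1-t)^\alpha$, with $\alpha>0$, converges exactly when $\alpha<2$, and we find the rate for each $\alpha$. The flow may be inexact (Theorem 7).

(ii) **A true error floor.** For a broad class of priors, adding one distant point makes the sampler return that point, whatever its loss and however small its mass. This happens with the exact flow and even for strongly convex losses (Theorem 9).

(iii) **A repair for discrete priors.** With the Jacobian omitted and a quadratic loss that identifies the true field, the sampler converges for every finite prior. It needs $N=\exp(\Theta(\log^2(1/\varepsilon)))$ steps. This covers two-phase Darcy media on a fixed grid (Theorem 11).

### 1.3 Paper Organization

Section 2 defines the sampler. Section 3 states the assumptions and proves the three theorems. Section 4 applies them to PDEs, Section 5 discusses their scope, and Section 6 concludes.

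## 2. Methodology

### 2.1 Preliminaries: Flow Matching

Let $\mu$ be a compactly supported prior on discretized coefficient–solution pairs in $\mathbb R^d$. Take independent $X_0\sim\mathcal N(0,I)$ and $X_1\sim\mu$, and put $X_t=tX_1+(1-t)X_0$. The exact velocity is $u_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$ (Lipman et al., 2023). A learned velocity $\hat u_t$ gives the endpoint predictor
$$\Phi_t(x)=x+(1-t)\hat u_t(x).$$

The *posterior* at $y$ with noise level $\sigma$ is the probability measure $\mu_{y,\sigma}(dz)\propto e^{-|y-z|^2/(2\sigma^2)}\mu(dz)$. Its mean $m_\sigma(y)$ satisfies
$$\nabla m_\sigma(y)=\sigma^{-2}\operatorname{Cov}(\mu_{y,\sigma}).\tag{1}$$
For the exact velocity, $\Phi_t(ty)=m_{(1-t)/t}(y)$.

### 2.2 The Guided Stochastic Sampler

Let $\mathcal L:\mathbb R^d\to[0,\infty)$ be smooth. In FM4PDE, it is a weighted sum of the squared sensor misfit and the squared PDE residual. Fix $c_\zeta>0$ and $\alpha>0$. On the grid $t_k=k/(N+1)$, with $\delta_k=1-t_k$, the sampler is
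$$\hat x_k=\Phi_{t_k}(x_k),\qquad x_{k+1}=\delta_{k+1}\xi_k+t_{k+1}\hat x_k-c_\zeta\delta_k^\alpha g_k,$$
where the $\xi_k$ are independent standard Gaussian vectors. There are two choices of gradient:

- *Backpropagated guidance:* $g_k=\nabla\Phi_{t_k}(x_k)^\top\nabla\mathcal L(\hat x_k)$.
- *Direct guidance:* $g_k=\nabla\mathcal L(\hat x_k)$.

The stochastic sampler of FM4PDE is the first choice with $\alpha=1$. The second is essentially PnP-Flow with one noise draw per step. The output is $\hat x_N$, and
$$V_N=\mathbb E\,\mathcal L(\hat x_N).$$

The iteration may start from any state, at any time before a fixed $t^*<1$. All results therefore also cover the deterministic-then-stochastic hybrid of FM4PDE.

For the analysis, set $y_k=x_k/t_k$ and $\sigma_k=\delta_k/t_k$. Then
$$y_{k+1}=a_k+\sigma_{k+1}\xi_k,\qquad a_k=\hat x_k-h_kG_k\nabla\mathcal L(\hat x_k),\tag{2}$$
where $h_k=c_\zeta\delta_k^\alpha(1+O(\delta_k))$ as $\delta_k\to0$. Here $G_k=t_k\nabla\Phi_{t_k}(x_k)^\top$ for backpropagated guidance and $G_k=I$ for direct guidance.

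## 3. Theoretical Analysis

Constants $c,C>0$ may change between lines. They may depend on the problem, but not on $N$ or on the starting state. A quantity is *negligible* if it is $O(N^{-b})$ for every $b$. An event holds *with overwhelming probability* if its complement has negligible probability. We write $\mathbb E_k$ for expectation given the past up to $y_k$.

### 3.1 Assumptions

**Assumption 1 (Flow Accuracy).** The learned velocity is $C^1$ in $x$. As $t\to1$,
$$\sup_x|\hat u_t-u_t|\le C(1-t)^{\alpha/2},\qquad (1-t)\sup_x\|\nabla\hat u_t-\nabla u_t\|\to0.$$

This assumption holds throughout. It implies that the output is bounded. The next two assumptions are used only in Section 3.3.

**Assumption 2 (Connected Solution Manifold).** The prior has a smooth positive density on a smooth, compact, connected submanifold $M\subset\mathbb R^d$ without boundary.

Let $\ell$ be the restriction of $\mathcal L$ to $M$, let $\nabla\ell$ be its gradient on $M$, and let $Z=\{\ell=0\}$ be the set of exact fits.

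**Assumption 3 (Loss Landscape).** The set $Z$ is neither empty nor all of $M$. The critical set of $\ell$ is a finite disjoint union of compact connected submanifolds $\Gamma_i$, $i\in\mathcal I$, which may be points. On $Z$, the Hessian of $\ell$ is positive definite in the directions normal to $Z$ within $M$.

Every nonconstant Morse or Morse–Bott function with minimum zero qualifies. The number and depth of its local minima are unrestricted.

Let $\ell_i$ be the value of $\ell$ on $\Gamma_i$, and let $\mathcal I_0=\{i:\ell_i=0\}$. Let $H_{ij}$ be the least $u$ such that $\Gamma_i$ and $\Gamma_j$ lie in one connected component of $\{\ell\le u\}$. For $i\notin\mathcal I_0$, define the barrier $H_i$ and the depth $D_i$, and from them the *difficulty* $\mathcal D$:
$$H_i=\min_{j\in\mathcal I_0}H_{ij},\qquad D_i=H_i-\ell_i,\qquad \mathcal D=\max_{i\notin\mathcal I_0}\frac{D_i}{\ell_i}.$$

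### 3.2 General Estimates

The Jacobian (1) can be of order $\sigma^{-2}$, so one guided step can throw the state far away. The first lemma shows that it can always come back.

**Lemma 1 (Return to the Support).** *Let $\delta_k$ be small and $\sigma_k\le\rho\le1$. Given any past up to $y_{k-1}$, with probability at least $c\,e^{-\rho^2/(2\sigma_k^2)}$,*
$$\operatorname{dist}(a_k,\operatorname{supp}\mu)\le C(\sigma_k+h_k)/\rho.$$

**Proof.** Write $\sigma=\sigma_k$. Since $m_\sigma$ is bounded, the divergence theorem bounds the average of $\operatorname{tr}\nabla m_\sigma$ over the ball $B(a_{k-1},\rho)$ by $C/\rho$. By (1), this matrix is positive semidefinite. On at least half of the ball, therefore,
$$\|\nabla m_\sigma\|\le C/\rho,\qquad \operatorname{dist}(m_\sigma,\operatorname{supp}\mu)^2\le\operatorname{tr}\operatorname{Cov}(\mu_{y,\sigma})\le C\sigma^2/\rho.$$
The Gaussian vector $y_k$ falls in this set with the stated probability. Now use (2) and Assumption 1. ∎

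The second lemma concerns finite-state processes that are reversible up to a multiplicative error. It does not require the Markov property. An *excursion* from a set runs from one visit to that set until the next, and may consist of a single step.

**Lemma 2 (Approximately Reversible Processes).** *Let $(Y_n)$ be an adapted process on a finite set $\mathcal I$, and let $E_i\in\mathbb R$. For $i\ne j$, let $\mathsf H_{ij}\in\mathbb R$ and $\mathsf W_{ij}\in\mathbb R\cup\{\infty\}$ be symmetric. Suppose that $\mathsf H_{ij}\le\max\{\mathsf H_{il},\mathsf H_{lj}\}$, and that any $i\ne j$ are joined by a path whose edges have $\mathsf W\le\mathsf H_{ij}$. Suppose also that, for some $A\ge|\mathcal I|$ and all $j\ne i$,*
$$A^{-1}e^{E_i-\mathsf W_{ij}}\le\mathbb P(Y_{n+1}=j\mid\text{past})\le Ae^{E_i-\mathsf H_{ij}}\quad\text{on }\{Y_n=i\}.\tag{3}$$
*Put $B=A^{4^{|\mathcal I|}}$. For a nonempty set $S$ and $i\notin S$, put $E_S=\max_{j\in S}E_j$ and $\mathsf H_{iS}=\min_{j\in S}\mathsf H_{ij}$. Then, given any past:*

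(a) *From $j\in S$, the next visit to $S$ is at a given $j'\ne j$ with probability at most $Be^{E_j-\mathsf H_{jj'}}$.*

(b) *An excursion from $S$ visits $i$ with probability at most $Be^{E_S-\mathsf H_{iS}}$. If $|S|=1$, this probability is at least $B^{-1}e^{E_S-\mathsf H_{iS}}$.*

(c) *From any state, the probability of $n$ or more visits to $i$ before the next visit to $S$ is at most $\exp(-(n-1)B^{-1}e^{E_i-\mathsf H_{iS}})$.*

(d) *The expected number of visits to $i$ in an excursion from $S$ is at most $B^2e^{E_S-E_i}$.*

**Proof.** We first delete all visits to one state $m$ and show that the hypotheses persist with $A^4$ in place of $A$.

Let $b=\min_j\mathsf H_{mj}$. The path condition gives a state $l$ with $\mathsf W_{ml}\le b$. At each visit to $m$, the conditional probability of leaving lies between $A^{-1}e^{E_m-b}$ and $A^2e^{E_m-b}$. Thus the process leaves $m$ almost surely. Comparing with (3) at each visit, and summing over the exit time, gives
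$$A^{-3}e^{b-\mathsf W_{mj}}\le\mathbb P(\text{exit to }j\mid\text{past})\le A^2e^{b-\mathsf H_{mj}}.$$

A transition from $i$ to $j$ in the reduced process is either direct or passes through $m$. Since
$$\mathsf H_{im}+\mathsf H_{mj}-b\ge\max\{\mathsf H_{im},\mathsf H_{mj}\}\ge\mathsf H_{ij},$$
its probability is at most $(A+A^3)e^{E_i-\mathsf H_{ij}}$.

The routes $i\to m\to l$ and $l\to m\to i$ have probabilities at least $A^{-4}e^{E_i-\mathsf W_{im}}$ and $A^{-4}e^{E_l-\mathsf W_{im}}$. We may therefore replace $\mathsf W_{il}$ by $\min\{\mathsf W_{il},\mathsf W_{im}\}$. Replacing $m$ by $l$ in each path then preserves the path condition.

By induction, the process watched only on a given subset satisfies the hypotheses with constant $B$. The subset $S$ gives (a). The subset $S\cup\{i\}$ gives (b). It also shows that, from $i$, the process reaches $S$ before returning to $i$ with probability at least $B^{-1}e^{E_i-\mathsf H_{iS}}$. This gives (c) and, together with (b), gives (d). ∎

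### 3.3 Connected Prior Analysis

Assumptions 1–3 are in force, with either type of guidance. Let $\Pi$ be the nearest-point projection onto $M$. It is smooth near $M$, and at $w\in M$ its derivative is the orthogonal projection $P_w$ onto the tangent space.

The following estimate is a standard use of Laplace's method. Kharitenko et al. (2025) give a version under weaker smoothness.

**Lemma 3 (Predictor Near the Manifold).** *On a fixed neighborhood of $M$, as $\sigma\to0$,*
$$|m_\sigma-\Pi|+\|\nabla m_\sigma-\nabla\Pi\|\le C\sigma^2.$$

**Proof.** Let $Q_\sigma(y)=\int e^{-|y-z|^2/(2\sigma^2)}\mu(dz)$, so that $m_\sigma(y)=y+\sigma^2\nabla\log Q_\sigma(y)$. Locally in $y$, the Morse lemma with parameters gives coordinates $v$ on $M$ near $\Pi(y)$ in which $|y-z|^2=\operatorname{dist}(y,M)^2+|v|^2$. The rest of $M$ makes an exponentially smaller contribution, also after differentiation in $y$.

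Expand the smooth amplitude in $v$. The linear term integrates to zero, so
$$Q_\sigma(y)=(2\pi\sigma^2)^{\dim M/2}\,e^{-\operatorname{dist}(y,M)^2/(2\sigma^2)}\big(q(y)+O(\sigma^2)\big),$$
where $q$ is smooth and positive and the remainder is bounded in $C^2$. Differentiate the logarithm, using $\nabla\tfrac12\operatorname{dist}(y,M)^2=y-\Pi(y)$. ∎

**Reduction to the manifold.** Put $\delta_*=(\log N)^{-1/2}(\log\log N)^{-2}$. With overwhelming probability, all the noises satisfy
$$|\xi_k|\le\sqrt{\log N}\,\log\log N.\tag{4}$$
On this event, $\sigma_{k+1}|\xi_k|=o(1)$ whenever $\delta_k\le2\delta_*$.

There are $N^{1-o(1)}$ steps with $\delta_*\le\delta_k\le2\delta_*$. By Lemma 1 with $\rho=(\log\log N)^{-2}$, each of them puts $a_k$ within $o(1)$ of $M$ with conditional probability at least $cN^{-1/2}$. Once this happens, (4), Lemma 3 and Assumption 1 keep all later iterates within $o(1)$ of $M$.

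Let $k_1$ be the first index with $\delta_k<\delta_*$. We condition on a past for which $y_{k_1}$ is within $o(1)$ of $M$, and replace every later noise that violates (4) by zero. This changes probabilities and bounded expectations negligibly. For $k\ge k_1$, define
$$w_k=\Pi(y_k),\qquad \beta_k=2c_\zeta\delta_k^{\alpha-2},\qquad \bar\alpha=\min\{\alpha,2\}.$$
The number $\beta_k$ will act as an inverse temperature. All $o(1)$ terms below are uniform in $k\ge k_1$.

Fix $r>0$ such that $4r$ is smaller than every positive depth $D_i$ and every positive difference of critical values. Put $K=8/r$.

**Lemma 4 (One-Step Estimates).** *For every $\alpha>0$,*
$$\mathbb E_k\ell(w_{k+1})\ge(1-C\delta_k^{\bar\alpha})\,\ell(w_k)+c\delta_k^2.\tag{5}$$
*If $\alpha<2$, then also*
$$\mathbb E_k\ell(w_{k+1})\le(1-c\delta_k^\alpha)\,\ell(w_k)+C\delta_k^2\quad\text{when }\ell(w_k)\le3r,\tag{6}$$
$$w_{k+1}=w_k-h_k\nabla\ell(w_k)+\sigma_{k+1}P_{w_k}\xi_k+o(h_k)+O(\sigma_{k+1}^2|\xi_k|^2),\tag{7}$$
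*and, for fixed $\nu\in(0,1)$ and $0<\theta\le(1-\nu)\beta_k$,*
$$\mathbb E_ke^{\theta(\ell(w_{k+1})-\ell(w_k))}\le\exp\big(\theta h_k[-\nu|\nabla\ell(w_k)|^2+o(1)]\big).\tag{8}$$

**Proof.** Drop the index $k$, and write $\sigma=\sigma_{k+1}\asymp\delta$, $\varrho=\operatorname{dist}(w,Z)$ and $e=\delta^{1+\bar\alpha/2}$. By Lemma 3 and Assumption 1, $|\hat x-w|\le Ce$, the matrix $G$ is bounded, and $P_wG=P_w+o(1)$. Since $\mathcal L\ge0$ vanishes on $Z$, we have $|\nabla\mathcal L(w)|\le C\varrho$. Hence $b=a-w$ satisfies
$$|b|\le C(h\varrho+e),\qquad P_wb=-h\nabla\ell(w)+o(h\varrho)+O(e).$$

Let $F=\ell\circ\Pi$. The truncated noise has mean zero and covariance $(1-o(1))I$. Taylor expansion of $F(w+b+\sigma\xi)$ gives
$$\mathbb E_k\ell(w_{k+1})=\ell(w)-h|\nabla\ell(w)|^2+\tfrac12\sigma^2\Delta F(w)+o(h\varrho^2+\delta^2)+O(\varrho e).$$

Assumption 3 gives $\ell\asymp\varrho^2$ on $M$, and $|\nabla\ell|^2\asymp\varrho^2$ on $\{\ell\le3r\}$. It also gives $\Delta F>0$ on $Z$, so $\Delta F\ge c-C\varrho^2$ on $M$. Finally, $\varrho e\le\eta\delta^2+\eta^{-1}\delta^{\bar\alpha}\varrho^2$ for every $\eta>0$. A small $\eta$ yields (5), and a large $\eta$ yields (6).

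If $\alpha<2$, then $e+|b|^2=o(h)$, and expanding $\Pi$ gives (7). Likewise,
$$\ell(w_{k+1})-\ell(w)\le-h|\nabla\ell|^2+o(h)+\sigma\langle\nabla\ell,\xi\rangle+C\sigma^2|\xi|^2.$$
For a standard Gaussian vector and $0\le\kappa<1/2$,
$$\mathbb Ee^{\langle v,\xi\rangle+\kappa|\xi|^2}=(1-2\kappa)^{-d/2}e^{|v|^2/(2-4\kappa)}.$$
By symmetry, truncation can only reduce this expectation. Take $v=\theta\sigma\nabla\ell$ and $\kappa=C\theta\sigma^2$. Since $\theta\sigma^2/2\le(1-\nu+o(1))h$ and $\sigma^2=o(h)$, we obtain (8). ∎

In the next two lemmas, $\alpha<2$.

**Lemma 5 (Confinement).** *Let $u$ be a critical value. Suppose that $\ell(w_k)\le u+r$ at a stopping time with $\beta_k\ge K\log N$. With conditional probability at least $1-N^{-3}$, the value of $\ell$ then stays at most $u+3r$ up to step $N$.*

**Proof.** Take $\theta=\tfrac12K\log N$. The band $u+r\le\ell\le u+3r$ contains no critical point. By (8), $e^{\theta\ell(w_n)}$ is a supermartingale while the process is in the band. Steps have length $o(1)$, so each entry from below starts under the level $u+2r$. It leads above $u+3r$ with probability at most $e^{-\theta r}=N^{-4}$. There are at most $N$ entries. ∎

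It remains to study the steps at which $\beta_k$ is of order $\log N$. Fix a small $\epsilon>0$. For $2\le p\le\bar p=\lceil K/\epsilon\rceil$, define
$$J_p=\{k:p\epsilon\log N\le\beta_k<(p+1)\epsilon\log N\},\qquad\theta_p=(p-1)\epsilon\log N.$$
Each window $J_p$ contains $N^{1-o(1)}$ steps. All windows lie after $k_1$, because $\beta_{k_1}=o(\log N)$.

Let $U_i$ be the geodesic $\epsilon$-neighborhood of $\Gamma_i$, and let $U=\bigcup_iU_i$. Given $T>0$, define the *skeleton* as follows. It starts at a stopping time in $J_p$ at which $w_k\in U$. After each skeleton time, wait until the step sizes $h_k$ have summed to at least $T$, and then take the first time in $U$. Let $Y_n$ be the index of the neighborhood visited at the $n$th such time.

To define the skeleton for all $n$, we freeze the coefficients of the iteration at the end of $J_{p+1}$. This has no effect on events within $J_p\cup J_{p+1}$.

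**Lemma 6 (Transitions Between Critical Sets).** *For a suitable $T=T(\epsilon)$, the skeleton satisfies the hypotheses of Lemma 2 with*
$$E_i=\theta_p\ell_i,\qquad\mathsf H_{ij}=\theta_pH_{ij},\qquad A=N^{C\epsilon},$$
*where $C$ does not depend on $\epsilon$. Reaching $U$ from any state, and making any one skeleton transition, take $N^{o(1)}$ steps with overwhelming probability.*

**Proof.** *The graph.* Every trajectory of $\dot w=-\nabla\ell(w)$ approaches one of the sets $\Gamma_i$. Let $\Omega_i$ be the closure of the basin of $\Gamma_i$. It is invariant under the flow. Call $i\ne j$ adjacent if $\Gamma_j$ meets $\Omega_i$ or $\Gamma_i$ meets $\Omega_j$. Put $\mathsf W_{ij}=\theta_p\max\{\ell_i,\ell_j\}$ for adjacent pairs, and $\mathsf W_{ij}=\infty$ otherwise.

The inequality $H_{ij}\le\max\{H_{il},H_{lj}\}$ is immediate. For the path condition, let $\mathcal C$ be the component of $\{\ell\le H_{ij}\}$ containing $\Gamma_i$ and $\Gamma_j$. It is covered by the finitely many closed sets $\Omega_l\cap\mathcal C$ with $\Gamma_l\subset\mathcal C$.

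If a point lies in two of these sets, its trajectory approaches some $\Gamma_m\subset\mathcal C$ that meets both. The two indices are then equal or adjacent to $m$. Since $\mathcal C$ is connected, $i$ and $j$ are joined by a path of adjacent critical sets inside $\mathcal C$.

*Upper bound and duration.* Apply (8) with $\theta=\theta_p$. During the waiting period, $e^{\theta\ell(w_k)}$ is a supermartingale up to a total factor $e^{o(\theta)}$. After that period it is a supermartingale until $U$ is reached.

Steps have length $o(1)$, so a passage from $U_i$ to $U_j$ must reach the level $H_{ij}-C\epsilon$. The maximal inequality gives the upper bound in (3).

Outside $U$, the gradient is bounded away from zero. With $h$ the smallest step size in the two windows, (8) bounds the probability of staying there for $n$ steps by $\exp(\theta(\max\ell-c_\epsilon nh))$. This is negligible for $n=\lceil h^{-1}\log N\rceil=N^{o(1)}$.

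*Lower bound.* Let $i$ and $j$ be adjacent. Give a path $\phi$ on $M$ the cost
$$I(\phi)=\tfrac14\int_0^T|\dot\phi+\nabla\ell(\phi)|^2\,ds.$$
There is a gradient trajectory from the $\epsilon$-neighborhood of the higher critical set to that of the lower one. Following it costs zero, and following it backward costs at most $|\ell_i-\ell_j|+C\epsilon$. A unit-speed geodesic of length at most $\epsilon$ costs $O(\epsilon)$. Motion within a critical set costs arbitrarily little if it is slow, and waiting there is free.

For large $T$, every point of $U_i$ is therefore joined to $\Gamma_j$ by a path of uniformly bounded speed with
$$I(\phi)\le(\ell_j-\ell_i)_++C\epsilon.$$

Extend $\phi$ as a constant after time $T$, and divide time into consecutive intervals of lengths $h_k$. Let $v_k$ be the average of $\dot\phi+\nabla\ell(\phi)$ over the $k$th interval. Define a measure $\mathbb Q$ by shifting the mean of the untruncated noise $\xi_k$ to $h_kv_k/\sigma_{k+1}$. These shifts are $o(\sqrt{\log N})$, so (4) holds with $\mathbb Q$-probability $1-o(1)$.

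Under $\mathbb Q$, (7) is an Euler scheme with drift $P_{w_k}v_k-\nabla\ell(w_k)$. Its accumulated noise and remainders tend to zero in probability, because $\sum\sigma_{k+1}^2=O(1/\log N)$ over the waiting period. By Gronwall's inequality, the iterates follow $\phi$. Thus the event $\mathcal E$ that the waiting period ends in $U_j$ has $\mathbb Q(\mathcal E)=1-o(1)$, uniformly in the past. Moreover,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_k\frac{h_k^2|v_k|^2}{2\sigma_{k+1}^2}\le(1+o(1))(\theta_p+3\epsilon\log N)\,I(\phi).$$
The data-processing bound $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ gives the lower bound in (3). ∎

We can now prove the main result.

**Theorem 7 (Global Convergence and Sharp Rate).** *Let Assumptions 1–3 hold, with either type of guidance and any $c_\zeta>0$.*

(a) *If $0<\alpha<2$ and $\gamma=(2-\alpha)/(1+\alpha)$, then*
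$$cN^{-\gamma}\le V_N\le CN^{-\gamma}+N^{-1/\mathcal D+o(1)}.$$
*The last term is omitted when $\mathcal D=0$.*

(b) *If in addition $Z$ is connected, then*
$$V_N=N^{-\min\{\gamma,\,1/\mathcal D\}+o(1)}.$$

(c) *If $\alpha\ge2$, then $\liminf_NV_N>0$.*

*The same statements hold for $\mathbb E\operatorname{dist}(\hat x_N,Z)^2$. When the observations determine the field, this is the mean squared reconstruction error.*

**Proof.** We have $|\hat x_N-w_N|=O(N^{-1})$. Both $\mathcal L(\hat x_N)$ and $\operatorname{dist}(\hat x_N,Z)^2$ are therefore comparable to $\ell(w_N)$, up to an additive $O(N^{-2})$. Since $\gamma<2$, it suffices to estimate $\mathbb E\ell(w_N)$. Constants multiplying $\epsilon$ below do not depend on $\epsilon$. Put $n=\lfloor N^{1-\epsilon}\rfloor$.

*Step 1: Noise left at the end.* Iterate (5) over the steps with $\delta_k\le N^{-1/(1+\bar\alpha)}$. There $\sum\delta_k^{\bar\alpha}=O(1)$, so
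$$\mathbb E\ell(w_N)\ge c\sum\delta_k^2\ge cN^{-(2-\bar\alpha)/(1+\bar\alpha)}.$$
This proves (c) and the lower bound in (a). From now on $\alpha<2$.

*Step 2: Finding the global minimum.* Let $\mathcal G_p$ be the event that $w_k$ visits some $U_i$, $i\in\mathcal I_0$, during $J_p$. On $\mathcal G_p$, start the skeleton at the first such visit. Suppose that $\mathcal G_{p+1}$ fails. Then, up to a negligible event, one of the first $N$ excursions from $\mathcal I_0$ visits some $i\notin\mathcal I_0$ at least $n$ times.

If $\theta_pD_i\le(1-C_1\epsilon)\log N$, with $C_1$ large, Lemma 2(c) makes this negligible. Otherwise,
$$\theta_p\ell_i\ge\theta_pD_i/\mathcal D\ge(1-C_1\epsilon)(\log N)/\mathcal D.$$
Lemma 2(d) and Markov's inequality then bound its probability by
$$(N/n)B^2e^{-\theta_p\ell_i}\le N^{-1/\mathcal D+C\epsilon}.$$

For $p=2$, the first case applies to every $i$ and from any starting state. So $\mathcal G_2$ holds with overwhelming probability. The number of windows is bounded, and hence
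$$\mathbb P(\mathcal G_p^c)\le N^{-1/\mathcal D+C\epsilon}\qquad(2\le p\le\bar p).\tag{9}$$
If $\mathcal D=0$, these probabilities are negligible.

*Step 3: Final descent.* On $\mathcal G_{\bar p}$, Lemma 5 keeps $\ell(w_k)\le3r$ from the end of $J_{\bar p}$ onward, except with probability $N^{-3}$. Let $s_k$ be the expectation of $\ell(w_k)$ on the event that this bound has held from the end of $J_{\bar p}$ to step $k$. By (6), $s_{k+1}\le(1-c\delta_k^\alpha)s_k+C\delta_k^2$. Up to a negligible term,
$$s_N\le C\sum_k\delta_k^2\exp(-cN\delta_k^{1+\alpha})\le CN^{-\gamma}.$$
Since $\epsilon$ is arbitrary, this and (9) prove (a).

*Step 4: Entering the worst trap.* For (b), we may assume $\mathcal D>0$. Write $\mathcal I_0=\{0\}$. Choose an index $i_*$ attaining $\mathcal D$, with values $\ell_*,H_*,D_*$, and let
$$\mathcal B=\{i:\ell_i=\ell_*,\ H_i=H_*\}.$$
Choose the first $p$ with $\theta_pD_*\ge(1+C_2\epsilon)\log N$, where $C_2$ is large enough that $NBe^{-\theta_pD_*}=o(1)$. Our choice of $K$ ensures $p<\bar p$. By (9), $\mathcal G_p$ has probability $1-o(1)$. Start the skeleton at the first visit to $U_0$ in $J_p$, and consider its first $n$ excursions from $0$.

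Put $q=B^{-1}e^{-\theta_pH_*}$, so that $nq\le1$. By Lemma 2(b) and the identity $H_*=D_*(1+1/\mathcal D)$, one of these excursions visits $i_*$ with probability at least
$$nq/2\ge N^{-1/\mathcal D-C\epsilon}.$$

We must check that $\mathcal B$ is reached before $J_{p+1}$ ends. Let $i\notin\mathcal B\cup\{0\}$. If $H_i>H_*$, Lemma 2(b) shows that the $n$ excursions visit $i$ with probability $o(nq)$, for small $\epsilon$. If $H_i\le H_*$, then
$$D_i\le\frac{\mathcal D}{1+\mathcal D}H_i\le D_*.$$
Equality throughout would put $i$ in $\mathcal B$, so $D_i<D_*$.

In this second case, Lemma 2(c) gives an $\eta>0$, independent of small $\epsilon$, such that with overwhelming probability no excursion visits $i$ more than $b=N^{1-\eta}$ times. Let $X_s$ be the number of visits in excursion $s$, truncated at $b$. Its conditional mean is at most $1$ by Lemma 2(d). Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb P\Big(\sum_{s\le n}X_s\ge3n\Big)\le e^{-3n/b}(1+2/b)^n\le e^{-n/b}.$$
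This is negligible when $\epsilon<\eta$.

Thus, with probability at least $nq/4$, the skeleton reaches $\mathcal B$ within $O(n)$ transitions. These take $N^{1-\epsilon+o(1)}<|J_{p+1}|$ steps.

*Step 5: Staying in the trap.* Let $S=\{i:\ell_i\le\ell_*\}$. For $i\in\mathcal B$ and $j\in S\setminus\mathcal B$, we have $H_{ij}\ge H_*$. Indeed, $H_{ij}<H_*$ would imply $j\ne0$ and $H_j=H_*$. The maximality of $\mathcal D$ would then give $\ell_j=\ell_*$, so $j\in\mathcal B$.

Start the skeleton from a visit to $\mathcal B$ in any window $J_{p'}$ with $p\le p'<\bar p$. By Lemma 2(a), its first $N$ visits to $S$ all lie in $\mathcal B$, except with probability $O(NBe^{-\theta_{p'}D_*})=o(1)$. By Lemma 2(d), the probability that one of the first $N$ excursions from $S$ visits a given $i\notin S$ at least $n$ times is at most
$$N^{C\epsilon}e^{-\theta_{p'}(\ell_i-\ell_*)}=o(1).$$
So $\mathcal B$ is visited in $J_{p'+1}$ with conditional probability $1-o(1)$.

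Repeat this up to $J_{\bar p}$, and then apply Lemma 5 with $u=\ell_*$. Since steps have length $o(1)$, the process stays in a component of $\{\ell\le\ell_*+4r\}$ that contains some $\Gamma_i$ with $i\in\mathcal B$. This component is compact, and it misses $Z$ because $4r<D_*$. Hence
$$\mathbb P(\ell(w_N)\ge c)\ge N^{-1/\mathcal D-C\epsilon}.$$
Letting $\epsilon\to0$ and using (a) proves (b). ∎

**Remark 8 (Restarts).** Take $\alpha=1$, run $\lfloor\mathcal D/2\rfloor+1$ independent copies, and keep the output with the smallest loss. By Steps 2 and 3, the probability that every copy misses the final descent is $o(N^{-1/2})$. The expected loss is therefore $O(N^{-1/2})$. A fixed number of restarts gives complexity $O(\varepsilon^{-2})$ on every landscape satisfying Assumption 3.

### 3.4 Disconnected Prior Analysis: Backpropagated Guidance

The next theorem shows that connectedness cannot be dropped. Where the posterior is split between two fields, the Jacobian is of order $\sigma^{-2}$. The guidance step then has length of order $\sigma^{\alpha-2}$, which diverges. It can carry the state to a point from which the noise cannot bring it back.

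**Theorem 9 (Capture by One Outlier).** *Let $\mu_0$ have compact support $S$. Suppose that some point $y^\circ$ has exactly two nearest points $z',z''$ in $S$, and that $\mathcal L(z')>\mathcal L(z'')$. Let $e$ be a unit vector with $\langle e,z''-z'\rangle>0$.*

*For every sufficiently large $R$ and every $\omega\in(0,1)$, consider the prior*
$$\mu=(1-\omega)\mu_0+\omega\delta_{Re}.$$
*With the exact flow, backpropagated guidance, any $c_\zeta>0$ and any $0<\alpha<2$,*
$$\hat x_N\to Re\ \text{ in probability},\qquad V_N\to\mathcal L(Re).$$

**Proof.** Put $v=z''-z'$. Take $R$ so large that $\langle Re,v\rangle>\max_{z\in S}\langle z,v\rangle$, and that $z',z''$ remain the only points of $\operatorname{supp}\mu$ nearest to $y^\circ$.

*The trap.* Call $y$ *captured* if $|y-z|^2\ge|y-Re|^2+1$ for all $z\in S$. At a captured point, the posterior mass of $S$ is $O(e^{-1/(2\sigma^2)})$. By (1) and (2), both $\hat x_k$ and $a_k$ then equal $Re+o(1)$ as $\sigma_k\to0$. For large $R$, the next state is again captured unless $\sigma_{k+1}|\xi_k|>R/4$.

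*A long jump.* By the mean value theorem, there is $\lambda\in(0,1)$ with $\langle\nabla\mathcal L(z'+\lambda v),v\rangle<0$. Consider the half-space
$$\mathcal H=\{z:\langle z-(z'+z'')/2,\,v\rangle>0\}.$$
For $y=y^\circ+sv$ with $s>0$, each $z\in\operatorname{supp}\mu\setminus\mathcal H$ satisfies $|y-z|^2-|y-z''|^2\ge s|v|^2$. So $\mu_{y,\sigma}(\mathcal H)\to1$ as $\sigma\to0$. Similarly, this mass tends to $0$ for fixed $s<0$. By continuity, there are points $y_\sigma\to y^\circ$ at which it equals $\lambda$.

The posteriors at $y_\sigma$ concentrate near the nearest points to $y^\circ$. They therefore converge weakly to $(1-\lambda)\delta_{z'}+\lambda\delta_{z''}$. This convergence is uniform on $B(y_\sigma,\sigma^3)$, where the posterior changes only by a factor $1+O(\sigma)$. The covariance tends to $\lambda(1-\lambda)vv^\top$. If $y_k$ lies in this ball, with $\sigma=\sigma_k$, then (1) and (2) give
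$$a_k=\frac{h_k}{\sigma_k^2}\,(c'v+o(1)),\qquad c'>0.$$
Since $h_k/\sigma_k^2\to\infty$, our choice of $R$ makes $y_{k+1}$ captured whenever $\sigma_{k+1}|\xi_k|\le1$.

*Probabilities.* By Lemma 1 with $\rho=1$, any state leads in one step to an $a_k$ within $o(1)$ of $S\cup\{Re\}$, with probability at least $ce^{-1/(2\sigma_k^2)}$. Near $Re$, capture follows with probability at least $1/2$. Near $S$, the next state lands in $B(y_\sigma,\sigma^3)$ with probability at least $e^{-C_0/\sigma^2}$, where $C_0$ depends only on $S$ and $y^\circ$.

For small $\sigma$, capture thus occurs within three steps with conditional probability at least $e^{-C_1/\sigma^2}$. The constant $C_1$ does not depend on $R$ or $\omega$.

There are $N^{1-o(1)}$ steps with $2C_1\le\sigma_k^2\log N\le4C_1$. Each group of three succeeds with probability at least $N^{-1/2}$, so capture occurs with probability tending to one. A later escape requires some $|\xi_k|^2>R^2\log N/(64C_1)$. For $R^2\ge256C_1$, a union bound shows that this has probability $o(1)$. ∎

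### 3.5 Disconnected Prior Analysis: Direct Guidance

Let $\mu$ have finitely many atoms $z_i$, at least two. In this subsection we use the exact flow, direct guidance, and $\alpha=1$.

Call $(i,j)$ a *Gabriel pair* if the closed ball with diameter $[z_i,z_j]$ contains no other atom (Gabriel and Sokal, 1969). A closest pair across any partition of the atoms is a Gabriel pair, since a third atom in that ball would be closer to both. In particular, every edge of a minimum spanning tree is a Gabriel pair.

Let $\Lambda_{ij}$ be the least possible length of the longest edge in a path of atoms from $z_i$ to $z_j$, with $\Lambda_{ii}=0$. It is attained along a minimum spanning tree.

At noise level $\sigma$, call atom $i$ *active* at $y$ if
$$|y-z_i|^2\le\min_l|y-z_l|^2+\varsigma,\qquad\varsigma=8\sigma^2\log(1/\sigma).$$
Inactive atoms have posterior mass $O(\sigma^4)$. Call $y$ *pure at $i$* if only $i$ is active, and *mixed* if several atoms are. Mixed points lie in finitely many slabs of width $O(\varsigma)$. Given any past, the next state is therefore mixed with probability $O(\sigma\log(1/\sigma))$.

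The following deterministic lemma shows that mixed states provide no cheap detours.

**Lemma 10 (Cheap Passages Are Direct).** *There is $\eta>0$ with the following property. Let $y_0,\dots,y_t$ be points with noise levels $(1+o(1))\sigma$ and posterior means $m_0,\dots,m_t$, where $\sigma\to0$ and $t=o(\sigma^{-2})$. Suppose that $y_0$ is pure at $i$, that $y_t$ is pure at $j\ne i$, and that all points in between are mixed. If*
$$\mathcal S:=\sum_{s=1}^t|y_s-m_{s-1}|^2\le\tfrac14\Lambda_{ij}^2+\eta,$$
*then $(i,j)$ is a Gabriel pair and $j$ is active at $y_1$.*

**Proof.** Let $\pi_s$ be the posterior at $y_s$, and let $v_s$ be the trace of its covariance. Put
$$Q_s=\sum_l\pi_{s-1}(l)|y_s-z_l|^2=v_{s-1}+|y_s-m_{s-1}|^2.$$
Since $xe^{-x}\le1$, the form of the posterior gives
$$v_s+|y_s-m_s|^2=\sum_l\pi_s(l)|y_s-z_l|^2\le\min_l|y_s-z_l|^2+C\sigma^2\le Q_s+C\sigma^2.$$
Summing these relations, with $v_0=O(\sigma^4)$, yields for every $s\ge1$
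$$Q_s+\sum_{0<u<s}|y_u-m_u|^2+\sum_{u>s}|y_u-m_{u-1}|^2\le\mathcal S+o(1).\tag{10}$$

Write $\Lambda=\Lambda_{ij}$ and $S=\{l:\Lambda_{il}<\Lambda\}$. Atoms in $S$ are at distance at least $\Lambda$ from all other atoms. Let $s$ be the first time at which some $j'\notin S$ is active. Then $\pi_{s-1}(S)=1-O(\sigma^4)$. For $l\in S$, the parallelogram identity gives $|y_s-z_l|^2\ge\Lambda^2/4+X_l-\varsigma$, where
$$X_l=\tfrac14\big(|z_l-z_{j'}|^2-\Lambda^2\big)+\big|y_s-\tfrac12(z_l+z_{j'})\big|^2\ge0.$$
Thus (10) implies
$$\sum_{l\in S}\pi_{s-1}(l)X_l+\sum_{0<u<s}|y_u-m_u|^2+\sum_{u>s}|y_u-m_{u-1}|^2\le2\eta.\tag{11}$$

Some $l\in S$ has $X_l\le3\eta$. For small $\eta$, this forces $|z_l-z_{j'}|=\Lambda$, so $(l,j')$ is a Gabriel pair. The other midpoints are separated from this one, so every other $X_{l'}$ is at least a fixed $c>0$. Hence $|m_{s-1}-z_l|\le C\eta$.

If $s>1$, then (11) puts $y_{s-1}$ within $C\sqrt\eta$ of $z_l$. That would make it pure, a contradiction. So $s=1$ and $l=i$.

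At every point of the segment $[z_i,z_{j'}]$, each third atom is strictly farther away than the nearer endpoint. Thus only $i$ and $j'$ can be active in a fixed neighborhood of the segment. The point $y_1$ lies in that neighborhood. If $y_u$ does, then $m_u$ is within $O(\sigma^4)$ of the segment, and (11) puts $y_{u+1}$ there too. Therefore $j=j'$. ∎

**Theorem 11 (Convergence for Every Finite Prior).** *Let $\mu$ have finitely many atoms, at least two. Let $\mathcal L$ be a nonnegative quadratic polynomial that vanishes at exactly one atom $z_0$. With the exact flow, direct guidance, $\alpha=1$ and any $c_\zeta>0$, for all large $N$,*
$$e^{-C\sqrt{\log N}}\le V_N\le e^{-c\sqrt{\log N}}.$$

**Proof.** We now use the windows $J_p=\{k:p\le\sigma_k^{-2}<p+1\}$ for integers $\epsilon\log N\le p\le K\log N$, where $\epsilon$ is a small constant and $K$ is a large one. Each window has $\Theta(Np^{-3/2})$ steps. On $J_p\cup J_{p+1}$,
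$$\sigma_{k+1}^{-2}=p+O(1),\qquad h_k/\sigma_{k+1}^2=\beta+O(1),\qquad\beta:=c_\zeta\sqrt p.$$
Write $\sigma=p^{-1/2}$. Freeze the coefficients after $J_{p+1}$, and let the skeleton record the atoms at successive pure states. A transition takes at most $T=\lceil p/\sqrt{\log p}\,\rceil$ steps, except with probability $(C\sigma\log(1/\sigma))^T$, which is negligible.

*Step 1: Approximate reversibility.* Put $E_i=\beta\mathcal L(z_i)$. For Gabriel pairs, put
$$\mathsf W_{ij}=\frac p8|z_i-z_j|^2+\beta\Big(\mathcal L(z_i)+\tfrac12\langle\nabla\mathcal L(z_i),z_j-z_i\rangle\Big),$$
and put $\mathsf W_{ij}=\infty$ otherwise. This is symmetric because $\mathcal L$ is quadratic. Let $\mathsf H_{ij}$ be the minimum, over paths from $i$ to $j$, of the largest $\mathsf W$ on the path. Then $\mathsf H_{ij}=p\Lambda_{ij}^2/8+O(\sqrt p)$. We verify (3) with $A=(\log N)^C$.

From a state that is pure at $i$, the next state is Gaussian with mean $z_i-h_k\nabla\mathcal L(z_i)+O(\sigma^4)$. Let $(i,j)$ be a Gabriel pair. There is a ball of radius $\sigma^2$, within $O(\varsigma)$ of the midpoint of the pair, whose points are pure at $j$. Integrating over this ball gives the lower bound in (3), already for a transition made in one step.

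Conversely, $j$ can be active only on its own side of the bisector of $z_i,z_j$, or within $O(\varsigma)$ of that bisector. A Gaussian tail bound shows that it is active at the next step with probability at most $(\log N)^Ce^{E_i-\mathsf W_{ij}}$. Also $\mathsf W_{ij}\ge\mathsf H_{ij}$.

By Lemma 10, any other passage from $i$ to $j$ within $T$ steps has $\mathcal S>\Lambda_{ij}^2/4+\eta$. By (2),
$$\sqrt{\mathcal S}\le(1+o(1))\,\sigma\Big(\sum_{s=1}^T|\xi_s|^2\Big)^{1/2}+C\sigma\sqrt T,$$
where the noises are numbered from the start of the passage. Since $T=o(p)$, the chi-square tail bound gives this event probability at most $\exp(-p(\Lambda_{ij}^2/8+\eta/4))$. This is at most $e^{E_i-\mathsf H_{ij}}$, and so is the negligible probability of a longer passage. Thus (3) holds, and $B=(\log N)^C$ in Lemma 2.

*Step 2: Upper bound.* Let $\mathcal G_p$ be the event that some state in $J_p$ is pure at $0$. If it fails, then with overwhelming probability some $i\ne0$ is visited $N/(\log N)^C$ times in that window.

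In the first window this is negligible by Lemma 2(c), since $\mathsf H_{i0}\le C\epsilon\log N$. In later windows, Lemma 2(d) and Markov's inequality give
$$\mathbb P(\mathcal G_p\setminus\mathcal G_{p+1})\le(\log N)^C\exp\Big(-\beta\min_{i\ne0}\mathcal L(z_i)\Big)\le e^{-c\sqrt{\log N}}.$$
There are $O(\log N)$ windows.

A pure state stays pure at the same atom as long as $\sigma_{k+1}|\xi_k|$ is below a fixed small constant. For large $K$, this holds from the last window onward with probability $1-O(N^{-1})$. If the final state is pure at $0$, its loss is $O(N^{-4})$. This proves the upper bound.

*Step 3: Lower bound.* Let $z_1$ be a nearest neighbor of $z_0$, at distance $\Lambda$. Then $(0,1)$ is a Gabriel pair, and $\Lambda_{i0}\ge\Lambda$ for all $i\ne0$. We may assume $K>8/\Lambda^2$. Choose $p$ with
$$p\Lambda^2/8=\log N+C_1\sqrt{\log N}+O(1),$$
where $C_1$ is large. From this window on, (3) bounds the probability of each transition from another atom to $0$ by $1/(4N)$. So from any state that is pure at a wrong atom, with probability at least $1/2$ the process is never again pure at $0$ and ends pure at a wrong atom.

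Let $f$ be the probability of ending pure at a wrong atom. Then $V_N\ge cf$, and we may assume $f<1/8$. For each $k\in J_p$, the state is then pure at a wrong atom with probability at most $1/4$. Hence it is pure at $0$ with probability at least $1/2$.

From there it becomes pure at $1$ in one step with probability at least $N^{-1}e^{-C\sqrt{\log N}}$. Consider the event that $k$ is the last time the state is pure at $0$ and the process ends at a wrong atom. Its probability is at least $\frac14N^{-1}e^{-C\sqrt{\log N}}$. These events are disjoint. Summing over $k\in J_p$ gives $f\ge e^{-C'\sqrt{\log N}}$. ∎

## 4. Examples

**Transport Equation.** Consider $\partial_\tau u+\partial_su=0$ on the circle, with initial state $f(s+\phi)$, where $f(s)=\cos2s+\eta\cos s$ and $\phi$ is uniform. Use an eight-point grid and a final time that is a multiple of its spacing. For $\eta>0$, the pairs of initial and final states form a smooth closed curve. Observe the initial state at $s=0$ and $s=-\pi/4$, and let the true phase be $0$.

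The summed squared misfit on the curve is $4\sin^2\phi+O(\eta)$ in $C^2$. For small $\eta$, it has four nondegenerate critical points and a unique zero. The other local minimum lies near $\pi$. It has height $(4+o(1))\eta^2$ and depth $4+o(1)$, so $\mathcal D\sim\eta^{-2}$.

By Theorem 7, two sensors suffice for the sampler to recover the whole field. Yet the exponent of its complexity can be arbitrarily large, although $\mathcal L$ is a convex quadratic that satisfies the PL inequality on $\mathbb R^d$.

**Poisson Equation.** Let $e$ be a unit-norm source–solution pair with zero boundary values, and let the prior have atoms $e$, $0$ and $-Re$. All three solve the equation. Place one sensor where $e$ is nonzero, and let it read zero. This identifies the true pair as $0$.

For large $R$, Theorem 9 shows that the FM4PDE sampler returns $-Re$, the worst of the three candidates, with probability tending to one. With direct guidance, Theorem 11 shows that it returns the truth.

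**Darcy Flow.** On a fixed grid, a permeability taking two values gives finitely many coefficient–solution pairs. The observation loss is quadratic in the pair, although the forward map is nonlinear. With zero weight on the PDE residual, Theorem 11 applies to both the forward and the inverse problem whenever the sensors identify the true pair.

The hypothesis of Theorem 9 also holds here. In fact it holds for every finite prior on which the loss is not constant. Some edge of a minimum spanning tree joins atoms with different losses, and its midpoint serves as $y^\circ$.

## 5. Discussion

### 5.1 Impact of the Guidance Schedule

The inverse temperature $\beta_k$ grows like a power of $1/\delta_k$, which looks too fast for annealing. However, a uniform grid spends $N^{1-o(1)}$ steps near every inverse temperature of order $\log N$. The sampler thus attains Catoni's exponent for escaping traps without any knowledge of the landscape.

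Lowering $\alpha$ improves the final descent but leaves this exponent unchanged. If $M$ consists of exact solutions of the discretized equation, the PDE residual vanishes on $M$. Its weight then affects neither exponent.

### 5.2 Limitations

The results are asymptotic in $N$ for a fixed problem. The constants, and the number of steps needed before the rates apply, depend on the dimension and the geometry. We claim no bound that is polynomial in the dimension; see Gupta et al. (2024) for the hardness of the related sampling problem.

Theorem 7 needs uniform accuracy of the learned flow and a manifold without boundary. Theorems 9 and 11 concern the exact flow. We do not treat direct guidance on unions of several positive-dimensional manifolds.

## 6. Conclusion

Whether the guided stochastic sampler solves a reconstruction problem depends on the geometry of the solution set. On a compact connected manifold it converges globally, with an exponent determined by the guidance schedule and the depths of the spurious minima. On a disconnected set, backpropagated guidance can converge to a wrong field, however many steps are taken. For finite priors and quadratic losses, omitting the Jacobian restores convergence at a quasi-polynomial cost in the target accuracy.

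## References

J. Beltrán and C. Landim. Tunneling and metastability of continuous time Markov chains. *Journal of Statistical Physics*, 140:1065–1114, 2010.

B. A. Burns and S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330, 2026.

O. Catoni. Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability*, 20(3):1109–1146, 1992.

H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. In *ICLR*, 2023.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

K. R. Gabriel and R. R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology*, 18(3):259–278, 1969.

S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, 29(5):999–1018, 1991.

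S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

J. Huang, G. Yang, Z. Wang, and J. J. Park. DiffusionPDE: Generative PDE-solving under partial observation. In *NeurIPS*, 2024.

S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837, 2024.

A. Kharitenko, Z. Shen, R. De Santi, N. He, and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357, 2025.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

S. Martin, A. Gagneux, P. Hagemann, and G. Steidl. PnP-Flow: Plug-and-play image restoration with flow matching. In *ICLR*, 2025. arXiv:2410.02423.

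C. Y. Park, E. P. Chandler, Y. Hu, M. T. McCann, C. Garcia-Cardona, B. Wohlberg, and U. S. Kamilov. Stochastic generative plug-and-play priors. arXiv:2604.03603, 2026.

W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

X. Zhang and J. Zhao. Guided flow matching for forward and inverse PDE problems with sparse observations: Algorithm and theory. arXiv:2605.25509, 2026.
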